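# ONE INTEGRATION BY PARTS: A SHORT PROOF OF TEMPORAL-COVARIANCE DILUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Energy Score loses sensitivity to errors in temporal dependence when a forecast has many spatial degrees of freedom. For separable Gaussian trajectories of effective spatial dimension $D$, Anonymous (2026) proves that a relative temporal-covariance error $\eta_t$ produces a normalized energy distance of $\eta_t^2/(8D)+\mathcal O(D^{-3/2})$. That proof combines a global Taylor remainder estimate, a cancellation of fourth moments, and Gaussian hypercontractivity. We give a short, self-contained proof that uses none of these. One integration by parts gives an exact formula for the mean length of a Gaussian vector, and the variance of a squared standard normal is enough to estimate it. We recover the full statement, with error at most $2D^{-3/2}$ in every dimension and for all temporal covariances of equal trace.

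## 1 INTRODUCTION

The Energy Score (ES) is strictly proper: in expectation, a wrong trajectory distribution always scores worse than the true one (Gneiting & Raftery, 2007). The gap can nevertheless be very small. The main theoretical result of *Right States, Wrong Paths* (Anonymous, 2026, Proposition 1) quantifies this for errors in temporal covariance. Relative to the trajectory scale, the gap is asymptotically inversely proportional to the effective spatial dimension.

The leading term is easy to predict by expanding the square root of a squared distance around its mean. The work lies in the remainder, which in this approach involves third absolute moments of Gaussian quadratic forms. We therefore ask: *can the remainder be controlled by the same variance calculation that gives the leading term?*

**Contributions.**

- **We prove the dilution theorem from one integration by parts.** The only Gaussian moments evaluated are $\mathbb Eg^2=1$ and $\operatorname{Var}(g^2)=2$. No Taylor remainder, higher-moment bound, or concentration inequality is needed.
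- **We obtain an explicit remainder at no extra cost.** It is at most $2D^{-3/2}$, and it is $\mathcal O(D^{-2})$ when every spatial mode carries an $\mathcal O(1/D)$ share of the variance.

**Relation to prior work.** The theorem is due to Anonymous (2026), whose Appendix D is the closest earlier argument. Its leading coefficient appears under a bounded-spectrum model in Yan & Zhang (2023), and for nearly isotropic laws in Langmore (2025). All three use Taylor expansions. Our tool, Gaussian integration by parts, is classical (Stein, 1981). What we add is its use to remove the higher moments from this proof. Appendix A credits the individual ingredients.

## 2 PROBLEM SETUP: SEPARABLE GAUSSIAN TRAJECTORIES

We keep the setting and notation of Anonymous (2026).

**Energy distance.** If $X,X'\sim P$ and $Y,Y'\sim Q$ are mutually independent, then

$$D_E(P,Q)=2\,\mathbb E\|X-Y\|-\mathbb E\|X-X'\|-\mathbb E\|Y-Y'\|. \tag{1}$$

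This is twice the expected ES penalty for forecasting $Q$ when the truth is $P$.

**Trajectory laws.** Let $\Sigma_{x,d}$, $\Sigma_t^P$ and $\Sigma_t^Q$ be nonzero positive semidefinite matrices, possibly singular, with $\operatorname{tr}\Sigma_t^P=\operatorname{tr}\Sigma_t^Q$. The reference and forecast laws are

$$P_d=\mathcal N(0,\Sigma_{x,d}\otimes\Sigma_t^P),\qquad Q_d=\mathcal N(0,\Sigma_{x,d}\otimes\Sigma_t^Q).$$

**Scales.** The result involves the three quantities

$$D=D_{\mathrm{eff},x}=\frac{(\operatorname{tr}\Sigma_{x,d})^2}{\|\Sigma_{x,d}\|_F^2},\qquad \eta_t=\frac{\|\Sigma_t^Q-\Sigma_t^P\|_F}{\operatorname{tr}\Sigma_t^P},\qquad t_d=\operatorname{tr}\Sigma_{x,d}\operatorname{tr}\Sigma_t^P.$$

We also write $\omega=\|\Sigma_{x,d}\|_{\mathrm{op}}/\operatorname{tr}\Sigma_{x,d}$ for the share of variance in the largest spatial mode. The operator norm is at most the Frobenius norm, so $\omega\le D^{-1/2}$.

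## 3 ENERGY SCORE DILUTION FROM A VARIANCE CALCULATION

**Proposition 1 (Temporal-covariance dilution with explicit remainder).** *For all matrices as in Section 2,*

$$\left|\frac{D_E(P_d,Q_d)}{\sqrt{2t_d}}-\frac{\eta_t^2}{8D}\right|\le\frac{2\omega}{D}\le\frac{2}{D^{3/2}}. \tag{2}$$

Fixing the temporal covariances and letting $D\to\infty$ gives Proposition 1 of Anonymous (2026). For comparison, tracking the constants in the original argument gives the bound $24\sqrt2\,D^{-3/2}$. When $\omega=\mathcal O(1/D)$, equation 2 also improves the order of the remainder to $\mathcal O(D^{-2})$. Appendix B contains the complete proof.

**Mechanism.** After normalization, each distance in equation 1 has the law of $R=\sqrt S$, where $S=\sum_i\lambda_ig_i^2$, the $g_i$ are independent standard normals, and $\sum_i\lambda_i=1$. Writing $R-1=(S-1)/(1+R)$ and integrating by parts gives

$$1-\mathbb ER=\mathbb E\,\frac{T}{R(1+R)^2},\qquad T=\sum_i\lambda_i^2g_i^2.$$

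Setting $R=1$ on the right yields the leading term $\frac14\sum_i\lambda_i^2$. The error is small because $T/S\le\max_i\lambda_i$ holds pointwise. This supplies the small factor that a Taylor argument must extract from a higher moment.

**What is removed.** The original proof bounds the cubic Taylor remainder of $\sqrt{1+x}$ on $[-1,\infty)$, computes three variances and cancels their fourth-moment terms, and then controls $\mathbb E|S-1|^3$ by citing hypercontractivity. It can be streamlined by specializing to Gaussians at the outset and replacing hypercontractivity with the formula for $\mathbb E(S-1)^4$ (see Spokoiny, 2023, Lemma A.1). Even that version needs the global remainder estimate, Gaussian moments up to order eight, and Hölder's inequality. Appendix B needs only the means and covariances of $S$ and $T$, which are immediate from independence.

## 4 CONCLUSION

Temporal-covariance dilution follows from one integration by parts, a variance calculation, and the parallelogram law. The argument covers every case of the original proposition and gives a smaller remainder. It relies on Gaussianity, which the proposition assumes, and does not address the auxiliary distribution-free decomposition of Anonymous (2026, Lemma 1).

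## AI USE STATEMENT

The proof and the text were produced by an AI system. The proof has not been formally verified.

## A RELATED WORK

**Energy distance in high dimensions.** Chakraborty & Zhang (2021) show that, to first order, the energy distance detects only means and covariance traces. Lemma H.1 of arXiv:2612.36915 is a non-asymptotic form of this first-order reduction for predictive mixtures with Gaussian noise. Yan & Zhang (2023) reach the covariance term by expanding the kernel, and Langmore (2025) by expanding the Fourier representation. Han & Shen (2021) derive an analogous Frobenius-norm approximation for Gaussian distance covariance.

**Integration by parts and Gaussian norms.** The identity $\mathbb E[(S-1)f(S)]=2\,\mathbb E[Tf'(S)]$ behind equation 5 is the quadratic case of the integration-by-parts formula of Nourdin & Peccati (2009). Bounding the weight in such a formula by an affine function of the variable, as in $T\le\lambda S$ below, is a known route to concentration inequalities (Nourdin & Viens, 2009). The factorization $R-1=(R^2-1)/(1+R)$ is standard in the study of concentration of norms. Proposition 5.1 of arXiv:2612.20596 gives a related one-sided bound on a mean radius in terms of the sum of squared weights. The proof below does not invoke any of these results.

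## B PROOF OF THE DILUTION BOUND

**Lemma 1 (Mean length of a Gaussian vector).** *Let $Z\sim\mathcal N(0,A)$ with $\operatorname{tr}A=1$, and put $q=\|A\|_F^2$ and $\lambda=\|A\|_{\mathrm{op}}$. Then*

$$\left|\,\mathbb E\|Z\|-1+\frac q4\,\right|\le\frac{\lambda q}{2}. \tag{3}$$

*Proof.* Let $\lambda_i\in[0,\lambda]$ be the eigenvalues of $A$, let $g_i$ be independent standard normals, and set

$$S=\sum_i\lambda_ig_i^2,\qquad T=\sum_i\lambda_i^2g_i^2,\qquad R=\sqrt S.$$

Then $R$ has the law of $\|Z\|$ and is positive almost surely. Since $\mathbb ES=1$, $\mathbb ET=q$ and $\operatorname{Var}(g_i^2)=2$, independence gives

$$\mathbb E(S-1)^2=2q,\qquad \mathbb E[T(2-S)]=q-\operatorname{Cov}(T,S)=q-2\sum_i\lambda_i^3\in[\,q-2\lambda q,\ q\,]. \tag{4}$$

The standard normal density $\varphi$ satisfies $(x\varphi)'=(1-x^2)\varphi$. Integration by parts therefore gives $\mathbb E[(1-g^2)h(g)]=-\mathbb E[g\,h'(g)]$ for bounded Lipschitz $h$. Apply this in the variable $g_i$ to the bounded Lipschitz function $1/(1+R)$, using $\partial R/\partial g_i=\lambda_ig_i/R$:

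$$1-\mathbb ER=\mathbb E\,\frac{1-S}{1+R}=\sum_i\lambda_i\,\mathbb E\,\frac{1-g_i^2}{1+R}=\mathbb E\,\frac{T}{R(1+R)^2}. \tag{5}$$

The quantity $4R/(1+R)^2=1-(S-1)^2/(1+R)^4$ lies between $1-(S-1)^2$ and $1$. Equivalently,

$$S(2-S)\le\frac{4R}{(1+R)^2}\le S(2-S)+(S-1)^2.$$

Multiply by $T/S\in[0,\lambda]$ and take expectations. By equation 5,

$$\mathbb E[T(2-S)]\le4(1-\mathbb ER)\le\mathbb E[T(2-S)]+\lambda\,\mathbb E(S-1)^2.$$

Equation 4 now gives $|4(1-\mathbb ER)-q|\le2\lambda q$. □

*Proof of Proposition 1.* Normalize the covariances to unit trace:

$$K=\frac{\Sigma_{x,d}}{\operatorname{tr}\Sigma_{x,d}},\qquad B_P=\frac{\Sigma_t^P}{\operatorname{tr}\Sigma_t^P},\qquad B_Q=\frac{\Sigma_t^Q}{\operatorname{tr}\Sigma_t^P},\qquad \bar B=\frac{B_P+B_Q}{2}.$$

After division by $\sqrt{2t_d}$, the vectors $X-Y$, $X-X'$ and $Y-Y'$ have laws $\mathcal N(0,K\otimes B)$ with $B=\bar B$, $B_P$ and $B_Q$, respectively. Each $B$ satisfies $\|B\|_{\mathrm{op}}\le\|B\|_F\le\operatorname{tr}B=1$, so

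$$\operatorname{tr}(K\otimes B)=1,\qquad \|K\otimes B\|_F^2=\frac{\|B\|_F^2}{D}\le\frac1D,\qquad \|K\otimes B\|_{\mathrm{op}}\le\omega.$$

By Lemma 1, each normalized mean distance is within $\omega/(2D)$ of $1-\|B\|_F^2/(4D)$. The coefficients in equation 1 are $2,-1,-1$, so $D_E(P_d,Q_d)/\sqrt{2t_d}$ is within $2\omega/D$ of

$$\frac{\|B_P\|_F^2+\|B_Q\|_F^2-2\|\bar B\|_F^2}{4D}=\frac{\|B_P-B_Q\|_F^2}{8D}=\frac{\eta_t^2}{8D},$$

where the first equality is the parallelogram law. Since $\omega\le D^{-1/2}$, this proves equation 2. □
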